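\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\allowdisplaybreaks
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\ty}{\tilde{\mathbf{y}}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}
\title{A Short Proof of Sufficient Conditions for the Optimality of
Simple Han-Kobayashi Schemes for $K$-user Gaussian Interference Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chaluvadi, Madhuri and Bhashyam gave three families of inequalities on the
gains and powers of a real $K$-user Gaussian Interference Channel (GIC) under
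which a simple Han-Kobayashi (S-HK) scheme achieves sum capacity. We give a
short proof of their theorem, under the same conditions. One family is needed
only for decoding. We observe that the other two say that a certain matrix has
row sums and column sums at most one. The converse then follows by adding $K$
linear inequalities between entropy deficits, with no optimization problem to
solve. It uses only basic properties of entropy and Lieb's linear entropy
inequality, which we prove in full. The second upper bound of the same authors
follows, under its original conditions, by merging two users.
\end{abstract}

\section{Introduction}
Exact sum capacity results for the $K$-user Gaussian Interference Channel (GIC)
cover only special ranges of the channel parameters. For two users, Treating
Interference as Noise (TIN) was shown to be optimal for sufficiently weak
interference in \cite{SKC09,MK09,AV09}, using a genie whose noise is correlated
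with the receiver noise. Tan and Jafar \cite{TJ26} recently enlarged this
two-user regime by interpolating between normalized entropies. For general $K$,
sufficient conditions for the optimality of TIN were stated in
\cite[Thm.~4]{SKC08} and proved in \cite[Thm.~9]{Shang08}.

Chaluvadi, Madhuri and Bhashyam \cite[Thm.~1]{CMB19} extended the $K$-user
result to \emph{simple} Han-Kobayashi (S-HK) schemes, in which each receiver
decodes a chosen subset of its interferers. Their converse follows
\cite{Shang08}, and we know of no other proof for general $K$. It applies the
entropy power inequality (EPI) to a genie-aided channel. This leaves a
nonlinear function of $K$ entropies, whose constrained global maximum has to be
located. A Markov chain lemma from \cite{AV09} then shows that the resulting
bound is tight. A second upper bound \cite[Thm.~3]{CMB19} is proved by
repeating these steps with another genie.

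In this paper, we prove both results, under their original conditions, by one
short argument. We measure each entropy by its \emph{deficit} from the value it
would have with full-power Gaussian inputs. A user loses rate through the
deficit of its own signal and gains rate through the deficit of its
interference. The row sums of a matrix $\Lambda$ let us bound each gain by a
linear combination of the losses. The column sums of $\Lambda$ then show that
the total gain is at most the total loss. The constrained maximization, the
Markov chain lemma and the second genie are not needed.

The genie is the one used in \cite{Shang08,CMB19}. The entropy inequality is
due to Lieb \cite{Lieb78}, and we include a proof based on that of Rioul
\cite{Rioul17}, so the EPI is not assumed. Section~\ref{sec:relation} gives a
closer comparison with earlier work.

\section{Channel model and simple HK schemes}
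Let $[K]=\{1,\dots,K\}$. Receiver $i\in[K]$ observes
\begin{equation}
y_i=x_i+\sum_{j\neq i}h_{ij}x_j+z_i ,
\end{equation}
where all quantities are real and the noise $z_i\sim\mathcal{N}(0,1)$ is
independent across time. Messages are independent and uniform, and
transmitter $i$ has power constraint $P_i>0$. Boldface denotes blocks of length
$n$, and logarithms are natural.

An S-HK scheme uses one Gaussian codebook per user, without message splitting
or time sharing. It is described by sets $I(i)\subseteq[K]\setminus\{i\}$.
Receiver $i$ treats the users in $I(i)$ as noise and decodes those in
$D(i)=[K]\setminus(I(i)\cup\{i\})$. Define
\begin{equation}
Q_i=\sum_{j\in I(i)}h_{ij}^2P_j,\quad
C_i=\frac12\log\Big(1+\frac{P_i}{1+Q_i}\Big).
\label{eq:QC}
\end{equation}

We write $H(v)=\frac n2\log(2\pi e v)$. We say that a random vector $\bu$ has
\emph{variance at most $v$} if $E\|\bu-E\bu\|^2\le nv$. In that case
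$h(\bu)\le H(v)$, by the Gaussian maximum entropy bound.

\section{Sum Capacity Results}
The main result is the following theorem of \cite[Thm.~1]{CMB19}.

\begin{theorem}\label{thm:main}
Suppose that there are $\rho_1,\dots,\rho_K\in(0,1)$ such that, for every
$i\in[K]$ and every $\cJ\subseteq D(i)$,
\begin{align}
&\sum_{j:\,i\in I(j)}\frac{h_{ji}^2}{1+Q_j-\rho_j^2}
 \le\frac{1}{P_i+(1+Q_i)^2/\rho_i^2},\label{eq:col}\\
&\sum_{j\in I(i)}\frac{h_{ij}^2(1+Q_j)^2}{\rho_j^2}\le1-\rho_i^2,
 \label{eq:row}\\
&\prod_{j\in\cJ}\Big(1+\frac{P_j}{1+Q_j}\Big)
 \le1+\frac{\sum_{j\in\cJ}h_{ij}^2P_j}{1+P_i+Q_i}.\label{eq:dec}
\end{align}
Then the sum capacity is $C_{sum}=\sum_{i=1}^K C_i$, and the S-HK scheme with
sets $I(i)$ achieves it.
\end{theorem}

We first rewrite \eqref{eq:col} and \eqref{eq:row}. Put
\[
\sigma_i=\frac{1+Q_i}{\rho_i},\quad v_i=P_i+\sigma_i^2,\quad
w_i=1+Q_i-\rho_i^2 .
\]
Let $\Lambda$ be the $K\times K$ matrix with entries
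$\lambda_{ij}=h_{ij}^2v_j/w_i$ for $j\in I(i)$, and $\lambda_{ij}=0$ otherwise.
Condition \eqref{eq:col} says that \emph{each column sum of $\Lambda$ is at most
one}. Since
\begin{equation}
\sum_j\lambda_{ij}
=\frac{Q_i+\sum_{j\in I(i)}h_{ij}^2\sigma_j^2}{Q_i+1-\rho_i^2},
\label{eq:rowsum}
\end{equation}
condition \eqref{eq:row} says that \emph{each row sum of $\Lambda$ is at most
one}.

We use one lemma, which is proved in Appendix~\ref{app:lieb}.

\begin{lemma}[Lieb's inequality]\label{lem:lieb}
Let $\bu_1,\dots,\bu_r$ be independent vectors in $\mathbb{R}^n$. Suppose each
is the sum of a finitely valued vector and independent white Gaussian noise of
positive variance. For real $\alpha_j$ with $\sum_j\alpha_j^2=1$,
\[
h\Big(\sum_j\alpha_j\bu_j\Big)\ge\sum_j\alpha_j^2\,h(\bu_j).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(Achievability) This part is as in \cite{CMB19}. Use independent Gaussian
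random codebooks of rates $R_j<C_j$. Receiver $i$ first sees the users in
$D(i)$ as a multiple access channel (MAC) with noise variance $1+P_i+Q_i$. By
\eqref{eq:dec}, their rates lie inside the capacity region of this MAC. It
subtracts their codewords and then decodes its own message in noise of variance
$1+Q_i$, which is possible because $R_i<C_i$.

(Converse) The codewords $\bx_j$ of any code are independent and finitely
valued, and $\bx_j$ has variance at most $P_j$. We use nothing else about them.
Write $\bz_i=\rho_i\ba_i+\sqrt{1-\rho_i^2}\,\bb_i$, where all $\ba_i,\bb_i$ are
independent standard Gaussian vectors, independent of the inputs. Define
\begin{align*}
\bs_i&=\bx_i+\sigma_i\ba_i,\\
\bt_i&=\sum_{j\in I(i)}h_{ij}\bx_j+\sqrt{1-\rho_i^2}\,\bb_i,\\
\ty_i&=\bx_i+\rho_i\ba_i+\bt_i .
\end{align*}
The output $\by_i$ is $\ty_i$ plus interference that is independent of
$(\bx_i,\ty_i)$. Hence
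\begin{equation}
I(\bx_i;\by_i)\le I(\bx_i;\ty_i)\le I(\bx_i;\bs_i,\ty_i).
\label{eq:genie}
\end{equation}
The vectors $\bs_i$ and $\bt_i$ have variances at most $v_i$ and $w_i$. Their
deficits are therefore nonnegative:
\[
d_i=H(v_i)-h(\bs_i)\ge0,\quad d_i'=H(w_i)-h(\bt_i)\ge0 .
\]

\emph{Step 1: one receiver.} Fix $i$, and put $p=1+P_i+Q_i$ and $c=p/v_i$. The
vectors $\bx_i,\ba_i,\bt_i$ are independent, so
$h(\bs_i,\ty_i\,|\,\bx_i)=H(\sigma_i^2)+h(\bt_i)$. Also
$h(\bs_i,\ty_i)\le h(\bs_i)+h(\ty_i-c\bs_i)$. Using $\rho_i\sigma_i=1+Q_i$, the
variance of $\ty_i-c\bs_i$ is at most
\begin{align*}
&(1-c)^2P_i+(\rho_i-c\sigma_i)^2+w_i=p-2cp+c^2v_i\\
&\qquad=\frac{p}{v_i}(\sigma_i^2-\rho_i\sigma_i)
=\frac{p}{1+Q_i}\cdot\frac{\sigma_i^2w_i}{v_i}.
\end{align*}
Thus $h(\ty_i-c\bs_i)\le nC_i+H(\sigma_i^2)+H(w_i)-H(v_i)$, and
\begin{equation}
I(\bx_i;\bs_i,\ty_i)\le nC_i+d_i'-d_i .
\label{eq:one}
\end{equation}

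\emph{Step 2: row sums.} By \eqref{eq:row}, the number
$\lambda_{i0}=1-\sum_{j=1}^K\lambda_{ij}$ is nonnegative. With an independent
standard Gaussian vector $\bg$, we have the equality in distribution
\[
\frac{\bt_i}{\sqrt{w_i}}\overset{d}{=}\sqrt{\lambda_{i0}}\,\bg
+\sum_{j\in I(i)}h_{ij}\sqrt{\frac{v_j}{w_i}}\cdot\frac{\bs_j}{\sqrt{v_j}} .
\]
Indeed, the two sides contain the same combination of inputs. By
\eqref{eq:rowsum}, both contain white Gaussian noise of variance
$(1-\rho_i^2)/w_i$. On the right, the squared coefficients are $\lambda_{i0}$
and the $\lambda_{ij}$, and the independent vectors $\bg$ and
$\bs_j/\sqrt{v_j}$ have entropies $H(1)$ and $H(1)-d_j$. The left side has
entropy $H(1)-d_i'$. Lemma~\ref{lem:lieb} gives
\begin{equation}
d_i'\le\sum_{j=1}^K\lambda_{ij}d_j .
\label{eq:two}
\end{equation}

\emph{Step 3: column sums.} Add \eqref{eq:two} over $i$. Since $d_j\ge0$,
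condition \eqref{eq:col} gives $\sum_id_i'\le\sum_jd_j$. By \eqref{eq:one},
\begin{equation}
\sum_{i=1}^K I(\bx_i;\bs_i,\ty_i)\le n\sum_{i=1}^K C_i .
\label{eq:sum}
\end{equation}
Together with \eqref{eq:genie} and Fano's inequality, this gives
$C_{sum}\le\sum_iC_i$.
\end{proof}

The proof of Theorem~\ref{thm:main} is complete, and the remaining results are
consequences of it. Condition \eqref{eq:col} entered only in Step 3. Without
it, the scheme is still optimal for a weighted sum rate.

\begin{corollary}\label{cor:weighted}
Assume \eqref{eq:row} and \eqref{eq:dec}. If $\mu_1,\dots,\mu_K\ge0$ satisfy
$\sum_i\mu_i\lambda_{ij}\le\mu_j$ for all $j$, then $(C_1,\dots,C_K)$ maximizes
$\sum_i\mu_iR_i$ over the capacity region. Such weights, not all zero, always
exist.
\end{corollary}
\begin{proof}
In Step 3, multiply \eqref{eq:one} and \eqref{eq:two} by $\mu_i$ before adding.
For existence, take a nonnegative left Perron eigenvector of $\Lambda$. Its
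eigenvalue is at most the largest row sum, hence at most one.
\end{proof}

Next we derive the second upper bound \cite[Thm.~3]{CMB19}. Its conditions are
unchanged, and are written more compactly by setting $\rho_m=\rho_k$.

\begin{theorem}\label{thm:second}
Let $m\neq k$, and let $G(i)\subseteq[K]\setminus\{i,m,k\}$ for each $i\neq k$.
Define $Q_i$ and $C_i$ by \eqref{eq:QC} with $G(i)$ in place of $I(i)$. Suppose
that $\rho_1,\dots,\rho_K\in(0,1)$ satisfy $\rho_m=\rho_k$,
$\rho_kh_{mk}=1+Q_m$, and
\begin{align}
&\sum_{i\neq k:\,r\in G(i)}\frac{h_{ir}^2}{1+Q_i-\rho_i^2}
 \le\frac{1}{P_r+(1+Q_r)^2/\rho_r^2},\label{eq:col2}\\
&\sum_{j\in G(i)}\frac{h_{ij}^2(1+Q_j)^2}{\rho_j^2}\le1-\rho_i^2,
 \label{eq:row2}
\end{align}
for all $r\notin\{m,k\}$ in \eqref{eq:col2} and all $i\neq k$ in
\eqref{eq:row2}. Then
\begin{equation}
C_{sum}\le\frac12\log\Big(1+\frac{P_m+h_{mk}^2P_k}{1+Q_m}\Big)
+\sum_{i\neq m,k}C_i .
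\label{eq:second}
\end{equation}
\end{theorem}
\begin{proof}
Merge users $m$ and $k$ into one user $m$ with input
$\bx_m'=\bx_m+h_{mk}\bx_k$ and power $P_m+h_{mk}^2P_k$. Take $I(i)=G(i)$ for
the resulting $K-1$ users. No $G(i)$ contains $m$, so the $Q_i$ are unchanged,
and \eqref{eq:col2}--\eqref{eq:row2} are exactly
\eqref{eq:col}--\eqref{eq:row}. Thus \eqref{eq:sum} holds for these users, and
its right side is $n$ times that of \eqref{eq:second}.

For $i\neq k$, \eqref{eq:genie} still holds with the original $\bx_i$ and
$\by_i$. Since $\sigma_m=h_{mk}$, we have $\bs_m=\bx_m+h_{mk}(\bx_k+\ba_m)$.
Removing the interference at receiver $k$ gives
\[
I(\bx_k;\by_k)\le I(\bx_k;\bx_k+\ba_m)\le I(\bx_k;\bs_m,\ty_m\,|\,\bx_m).
\]
By the chain rule,
\begin{align*}
I(\bx_m;\by_m)+I(\bx_k;\by_k)&\le I(\bx_m,\bx_k;\bs_m,\ty_m)\\
&=I(\bx_m';\bs_m,\ty_m).
\end{align*}
Now apply \eqref{eq:sum} and Fano's inequality.
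\end{proof}

The bound \eqref{eq:second} is the sum capacity whenever a rate vector with
that sum satisfies the MAC constraints of an S-HK scheme at every receiver.
These constraints should be checked directly. The closed-form description of
their sum rate in \cite[Thm.~2]{CMB19}, which we do not use, can fail for $K=4$
(Appendix~\ref{app:example}).

\subsection{Relation with existing proofs}\label{sec:relation}
Step 1 is the genie bound of \cite{SKC09,MK09,AV09,Shang08,CMB19}, with the
same choice $\rho_i\sigma_i=1+Q_i$. One variance computation replaces both the
conditional maximum entropy lemma and the Markov chain argument for tightness.
Normalizing entropies by their Gaussian values is a standard device, used for
two users in \cite{TJ26}.

The closest precedent for Step 2 is \cite[Lemma~5]{AV09}, a weighted entropy
inequality for a single sum of independent inputs. It is derived there from the
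EPI by maximizing a concave function. The argument of \cite{Shang08}, as
reproduced in \cite{CMB19}, performs such a maximization for all receivers at
once, and obtains \eqref{eq:col} as a condition on the gradient at the
maximizer. Our contribution is to read \eqref{eq:col} and \eqref{eq:row} as the
column and row sums of one matrix, whose rows are the weights in Lieb's
inequality. The converse then stays linear in the entropies throughout. The
reduction of Theorem~\ref{thm:second} to \eqref{eq:sum} replaces the separate
proof in \cite{CMB19}.

Some inequality of the type of Lemma~\ref{lem:lieb} is implicit in every proof.
Appendix~\ref{app:converse} shows that Theorem~\ref{thm:main} itself implies the
case of two summands with equal weights and equal noise variances.

\section{Conclusions}
Under conditions \eqref{eq:col}--\eqref{eq:dec}, the optimality of an S-HK
scheme follows from two linear inequalities per user, \eqref{eq:one} and
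\eqref{eq:two}. The same inequalities give the second upper bound of
\cite{CMB19} under its original conditions. They also give a weighted sum rate
result under \eqref{eq:row} and \eqref{eq:dec} alone.

\appendices
\section{Proof of Lemma~\ref{lem:lieb}}\label{app:lieb}
We use Rioul's change of variables \cite{Rioul17} in one dimension, followed by
the usual chain rule argument.

Let $n=1$. Each $u_j$ is a finite Gaussian mixture, with distribution function
$F_j$ and positive continuous density $p_j$. Let $g_1,\dots,g_r$ be independent
standard Gaussians, with distribution function $\Phi$ and density $\varphi$. We
may take $u_j=f_j(g_j)$, where $f_j=F_j^{-1}\circ\Phi$ has a positive
continuous derivative. For any function $f$ with such a derivative and any
standard Gaussian $g$, a change of variables gives
\begin{equation}
h(f(g))=h(g)+E\log f'(g).
\label{eq:change}
\end{equation}

Put $g=\sum_j\alpha_jg_j$ and $\xi_j=g_j-\alpha_jg$. Then $g$ is standard
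Gaussian. It is uncorrelated with $\xi=(\xi_1,\dots,\xi_r)$, and hence
independent of it. For fixed $\xi$, the sum
$u=\sum_j\alpha_ju_j=\sum_j\alpha_jf_j(\alpha_jg+\xi_j)$ is a function of $g$
with derivative $\sum_j\alpha_j^2f_j'(g_j)>0$. By \eqref{eq:change} and the
concavity of the logarithm,
\begin{align*}
h(u)\ge h(u\,|\,\xi)&=h(g)+E\log\sum_j\alpha_j^2f_j'(g_j)\\
&\ge h(g)+\sum_j\alpha_j^2E\log f_j'(g_j)\\
&=\sum_j\alpha_j^2h(u_j).
\end{align*}
All these expectations are finite. Indeed,
$\log f_j'(g_j)=\log\varphi(g_j)-\log p_j(u_j)$ is integrable, and the
logarithm of the average lies between the least and the greatest of these
terms.

For general $n$, let $\mathcal{F}_\ell$ consist of the first $\ell-1$
coordinates of all the $\bu_j$. Given $\mathcal{F}_\ell$, the $\ell$th
coordinates $u_{j\ell}$ are independent finite Gaussian mixtures, and the law
of $u_{j\ell}$ depends only on the past of $\bu_j$. The chain rule and the
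scalar case give
\begin{align*}
h\Big(\sum_j\alpha_j\bu_j\Big)
&\ge\sum_{\ell=1}^n h\Big(\sum_j\alpha_ju_{j\ell}\,\Big|\,\mathcal{F}_\ell\Big)\\
&\ge\sum_{\ell=1}^n\sum_j\alpha_j^2h(u_{j\ell}\,|\,\mathcal{F}_\ell)
=\sum_j\alpha_j^2h(\bu_j).
\end{align*}
This proves the lemma. \hfill$\square$

\section{Recovering a case of Lemma~\ref{lem:lieb} from Theorem~\ref{thm:main}}
\label{app:converse}
This appendix is not used in the proofs above. Let $\bx_1,\bx_2$ be independent
and finitely valued, and choose $P$ with $E\|\bx_j\|^2<nP$ for $j=1,2$. For
$0<\gamma<1/\sqrt2$, consider the 4-user GIC
\begin{align*}
y_i&=x_i+z_i, && i=1,2,\\
y_i&=x_i+\gamma(x_1+x_2)+z_i, && i=3,4,
\end{align*}
with powers $P,P,P',P'$. For the TIN scheme, \eqref{eq:dec} is trivial. With
$\rho_1=\rho_2$ and $\rho_3=\rho_4$, both \eqref{eq:col} and \eqref{eq:row}
reduce to $2\gamma^2\le\rho_1^2(1-\rho_3^2)$, which can be satisfied.

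Let $\bx_3,\bx_4$ be white Gaussian with power $P'$. Random coding over blocks
of length $n$ achieves the rates $\frac1nI(\bx_i;\by_i)$, so
Theorem~\ref{thm:main} bounds their sum. Use $h(\by_3),h(\by_4)\ge H(P')$ and
let $P'\to\infty$ to get
\begin{align*}
&h(\by_1)+h(\by_2)-2h\big(\gamma(\bx_1+\bx_2)+\bz_3\big)\\
&\qquad\le n\log\frac{1+P}{1+2\gamma^2P}.
\end{align*}
By data processing, the third entropy is at most $h((\by_1+\by_2)/\sqrt2)$.
Letting $\gamma\to1/\sqrt2$ gives
$h((\by_1+\by_2)/\sqrt2)\ge\frac12h(\by_1)+\frac12h(\by_2)$.

\section{An example concerning the sum rate bounds}\label{app:example}
This appendix is also not used in the proofs above. With $h_{ii}=1$,
\cite[Thm.~2]{CMB19} asserts that a sum rate $S$ is achievable if
\[
lS\le\frac12\sum_i\log\Big(1+\frac{\sum_{j\in\cJ_i}h_{ij}^2P_j}{1+Q_i}\Big)
\]
for all $l\in[K]$ and all sets $\cJ_i\subseteq[K]\setminus I(i)$ that cover
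each user exactly $l$ times.

Take $K=4$, all $P_i=1$, $h_{12}=h_{23}=h_{31}=1$, and all other cross gains
zero. Let $I(i)=\{j:h_{ij}=0\}$. Only $\cJ_4$ can contain user 4, so only $l=1$
occurs, and the least bound is $\frac12\log12$. However,
$I(\bx_2;\by_2)\le I(\bx_2;\by_1\,|\,\bx_1)$, so every achievable rate vector
satisfies $R_1+R_2\le\frac12\log3$. The same bound holds for $R_2+R_3$ and
$R_3+R_1$. Hence
$C_{sum}\le\frac34\log3+\frac12\log2=\frac12\log(6\sqrt3)<\frac12\log12$.

\end{document}
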